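# On Quasiconvex Functions Which Are Convexifiable on Every Hyperplane, or by Rough Scalings Only

Claude

*Autonomous unpublished manuscript*

**Abstract** Is a function convexifiable as soon as its restrictions to all hyperplanes are? When it is convexifiable, can the scaling be taken twice differentiable? Both answers are negative, and we locate the degree and the smoothness at which the failures begin. A polynomial of degree at most three which is pseudoconvex on an open convex set is convexified by an exponential on each compact convex subset. For every $n\ge3$, an explicit quartic, pseudoconvex on $\mathbb R^n$, is convexified by an exponential on each hyperplane and by no scaling near the origin. For every rational $\alpha\in(0,1)$, another quartic, in a number of variables depending on $\alpha$, is convexified on a ball by a $C^{1,\alpha}$ scaling, and this exponent is optimal. For a $C^2$ quasiconvex function without critical points, such local failures are confined to a nowhere dense set. For $C^{1,1}$ functions, each can occur at every point of a ball.

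**Keywords** Convexifiability, Scaling Functions, Hyperplane Sections, Quasiconvex Polynomials, Concave Utility

**Mathematics Subject Classification** 26B25 · 90C26 · 91B16

## 1 Introduction.

A real function $f$ on a convex set is quasiconvex if all the sets $\{f\le t\}$ are convex. It is convexifiable if $k\circ f$ is convex for some scaling $k$, that is, some continuous strictly increasing function. Convexity and quasiconvexity can be checked line by line. Convexifiability, which lies between them, cannot. The ratio $x_2/x_1$ is convexifiable on every segment of the open positive quadrant, whereas Crouzeix [6, Section 8] proves that it is convexifiable near no point.

In consumer theory, $-f$ is a utility function and the issue is whether the preference has a concave representation. A consumer who spends the whole budget optimizes on a hyperplane. Suppose that, for every budget, some rescaling of the utility turns this problem into a concave program. One would like to conclude that a single rescaling serves for all budgets.

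The study of convexifiability goes back to de Finetti [7] and Fenchel [8]. Necessary and sufficient conditions were given by Kannai [10] and Crouzeix [5]; see [15] and [2] for the $C^2$ theory and the quadratic case, and [4] for nonsmooth functions. Reny [13] treats functions with flat, nonparallel level surfaces. Krylov [11] gives a smooth example in three variables which no smooth scaling convexifies on any ball.

The discussion of the ratio in [6] has two steps. A determinant excludes twice differentiable scalings, and a separate, longer argument excludes all others. This suggests two questions.

1. The obstruction for the ratio lives in a plane. In higher dimension, is an obstruction always visible on a plane, or at least on a hyperplane?
2. Can the second step change the verdict of the first? That is, can a rough scaling succeed where all twice differentiable ones fail?

We know of no earlier answer to the first question. As to the second, the classical criteria leave room for a difference, since a certain function of the level has to be integrable for general scalings and bounded for $C^2$ ones. The problem is to know for which functions, and at how many points, a difference appears.

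In this paper we obtain two sharp thresholds. Among pseudoconvex polynomials, neither failure occurs locally up to degree three (Theorem 4.1), and both occur in degree four (Theorems 5.1 and 6.1). Among quasiconvex functions without critical points, the failures are nowhere dense in the class $C^2$ (Theorem 7.1), and can occur everywhere in the class $C^{1,1}$ (Theorem 8.1). The $C^2$ result contains the theorem on the ratio and extends Krylov's example to arbitrary scalings.

## 2 Notation.

A function $f$ is **exponentially convexifiable** on a convex set if $e^{\lambda f}$ is convex there for some $\lambda>0$. A property holds **near** $a$ if it holds on some open ball centered at $a$. A differentiable function is **pseudoconvex** if $f(y)<f(z)$ implies $\langle\nabla f(z),y-z\rangle<0$. Such a function is quasiconvex. Conversely, on an open convex set, a differentiable quasiconvex function without critical points is pseudoconvex [2].

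Given a point $z$ and a direction $h$, we write $\dot u$ and $\ddot u$ for the first two derivatives at $0$ of $s\mapsto u(z+sh)$. A $C^2$ quasiconvex function satisfies
$$\dot f=0\ \Longrightarrow\ \ddot f\ge0. \tag{1}$$
We say that $f$ is **regular** at $z$ if $\nabla f(z)\neq0$ and $\ddot f>0$ for all $h\ne0$ with $\dot f=0$. This is an open condition on the pair $(\nabla f(z),\nabla^2f(z))$.

The **defect** of a $C^2$ function at $z$ is
$$\rho_f(z)=\inf\{\lambda\ge0:\ \ddot f+\lambda\dot f^2\ge0\ \text{ for all }h\}\in[0,+\infty].$$
It is a lower semicontinuous function of $(\nabla f(z),\nabla^2f(z))$. At regular pairs it is finite and continuous, being the positive part of $-\min\{\ddot f:\dot f=1\}$. On an open convex set, $e^{\lambda f}$ is convex if and only if $\rho_f\le\lambda$.

For an open or compact set $A$ we put, with $\sup\emptyset=0$,
$$\sigma_{f,A}(t)=\sup\{\rho_f(z):z\in A,\ f(z)=t\},\qquad I(f,A)=\int_{\mathbb R}\sigma_{f,A}(t)\,dt.$$
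The sets $\{\sigma_{f,A}>\lambda\}$ are countable unions of compact sets, so the integral makes sense. The letters $c,C$ denote positive constants which may change from line to line.

## 3 The Price of a Scaling.

The two lemmas below are a form of the classical criterion of [8, 10, 5]. We prove the versions we need.

**Lemma 3.1** *Let $f$ be $C^{1,1}$ near $a$ with $\nabla f(a)\ne0$, and let $k$ be a scaling with $k\circ f$ convex near $a$. Then, near $f(a)$, $k$ is Lipschitz and has a positive right derivative $k'_+$. For $C$ large enough, a primitive $\tilde k$ of $e^{Ct}k'_+(t)$ is convex near $f(a)$, and $\tilde k\circ f$ is convex near $a$.*

*Proof* Near $0$, the function $\varphi(s)=f(a+s\nabla f(a))$ has a positive Lipschitz derivative. The function $G=k\circ\varphi$ is convex and strictly increasing, so its slopes are locally bounded and bounded away from $0$. Hence $k=G\circ\varphi^{-1}$ is Lipschitz, and
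$$\log k'_+=(\log G'_+-\log\varphi')\circ\varphi^{-1}$$
is the sum of a nondecreasing function and a Lipschitz function. Thus $e^{Ct}k'_+$ is nondecreasing for large $C$. Finally $\tilde k=\Psi\circ k$, where $\Psi'=\exp(Ck^{-1})$ is positive and increasing. $\square$

**Lemma 3.2** *Let $f$ be of class $C^2$.*

*a) Let $V$ be open and convex, with $\nabla f\neq0$ on $V$. Let $k$ be a convex scaling on an open interval containing $f(V)$, with $k\circ f$ convex on $V$. Then, for $t_1<t_2$ in this interval,*
$$\int_{t_1}^{t_2}\sigma_{f,V}\le\log k'_+(t_2)-\log k'_+(t_1).$$

*b) Let $A$ be convex, and let $\mu:\mathbb R\to[0,+\infty]$ be locally integrable, with $\rho_f\le\mu\circ f$ on $A$. If $\log k'$ is an indefinite integral of $\mu$, then $k\circ f$ is convex on $A$.*

*Proof* a) The function $\Lambda=\log k'_+$ is nondecreasing. Let $t$ be a point where it is differentiable, and let $z\in V$ with $f(z)=t$. Take $h$ with $\dot f>0$ and put $\varphi(s)=f(z+sh)$. Since $k\circ\varphi$ is convex, $\Lambda\circ\varphi+\log\varphi'$ is nondecreasing near $0$. Therefore $\ddot f+\Lambda'(t)\dot f^2\ge0$. By symmetry and continuity this holds for all $h$. So $\sigma_{f,V}\le\Lambda'$ almost everywhere, and we integrate.

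b) Let $\varphi$ be the restriction of $f$ to a segment of $A$. The function $\psi=k'(\varphi)\varphi'$ is continuous. On any interval where it does not vanish, it is locally absolutely continuous and
$$\psi'=k'(\varphi)\,[\varphi''+\mu(\varphi)\varphi'^2]\ge0$$
almost everywhere. A continuous function which is nondecreasing on every interval where it does not vanish is nondecreasing. $\square$

In particular, for a $C^2$ function and a noncritical point $a$,
$$f\text{ convexifiable near }a\ \Longrightarrow\ I(f,V)<+\infty\text{ for all small open balls }V\text{ centered at }a. \tag{2}$$

## 4 Cubics Behave Well.

A polynomial of odd degree which is quasiconvex on the whole space depends on one linear form only [1]. On smaller domains there are many others, such as $-x_1x_2x_3$ on the positive orthant. Generalized convexity of cubics was studied by Schaible [14].

**Theorem 4.1** *Let $f$ be a polynomial of degree at most three which is pseudoconvex on an open convex set $U$. Then $f$ is exponentially convexifiable on every compact convex subset of $U$.*

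*Proof* It suffices to show that $\rho_f$ is bounded near each point of $U$. Take this point as origin and assume $f(0)=0$. For a restriction $\varphi(\xi,\eta)=f(\xi z+\eta w)$, condition (1) gives, near $(0,0)$,
$$J:=\varphi_\xi^2\varphi_{\eta\eta}-2\varphi_\xi\varphi_\eta\varphi_{\xi\eta}+\varphi_\eta^2\varphi_{\xi\xi}\ge0.$$
Let $T=\nabla f(0)^\perp$. By pseudoconvexity, $f\ge0$ on $T\cap U$. Let $W\subseteq T$ be the null space of the positive semidefinite form which $\nabla^2f(0)$ induces on $T$. For $w\in W$, the function $f(\eta w)$ is a multiple of $\eta^3$ and is nonnegative near $0$, so it vanishes identically. We show that $f$ is invariant under translation by $w$.

a) Assume $\nabla f(0)\ne0$, and take $z$ with $\langle\nabla f(0),z\rangle=1$. Then
$$\varphi=\xi P(\eta)+\xi^2(a+\theta\eta)+b\xi^3,$$
where $P$ is a polynomial with $P(0)=1$. We find
$$J=\xi\,(P^2P''-2PP'^2)+O(\xi^2).$$
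As $\xi$ takes both signs, $PP''=2P'^2$, which means that $1/P$ is affine. Since $P$ is a polynomial, $P=1$. Now $J=-4\theta^2\xi^3+O(\xi^4)$, whence $\theta=0$.

So $\varphi$ does not depend on $\eta$. The points $\xi z$ are dense, and the invariance follows. The restriction of $f$ to $W^\perp$ is regular at $0$, so $\rho_f$ is bounded near $0$.

b) Assume $\nabla f(0)=0$. If $W$ is the whole space, then $f=0$. Otherwise take $z$ with $\langle\nabla^2f(0)z,z\rangle=2$. For small $\eta$ the points $\eta w$ are minimizers, hence critical points, and so
$$\varphi=\xi^2(1+\theta\eta)+b\xi^3,\qquad J(\xi,0)=-6\theta^2\xi^4+O(\xi^5).$$
Again $\theta=0$ and $f$ is invariant under $W$. Its Hessian at $0$ is positive definite on $W^\perp$, so $f$ is convex near $0$. $\square$

## 5 A Quartic Which Deceives Every Hyperplane.

Let $n=m+1\ge3$. For $(x,y)\in\mathbb R\times\mathbb R^m$, put
$$r=(xy_1-y_2,\ xy_2-y_3,\ \dots,\ xy_{m-1}-y_m,\ xy_m)$$
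and, with $\delta=10^{-3}$,
$$f(x,y)=x+4x^2+x^4+|r|^2+|y|^4+\delta\,x\,r_{m-1}. \tag{3}$$

Without its last term this polynomial is convex. Pure powers of each group of variables absorb the mixed derivatives of $|r|^2$, a device used in [1]. At the point $(x,0)$, with $x$ small, the function is almost flat in the $y$-direction $(1,x,\dots,x^{m-1})$. The last term exploits this direction, which no hyperplane can follow as $x$ varies.

**Theorem 5.1** *The quartic (3) has the following properties.*

*a) It is coercive and pseudoconvex on $\mathbb R^n$, and $\nabla f(0)\ne0$.*

*b) For every affine hyperplane $H$ there is $\lambda>0$ such that $e^{\lambda f}$ is convex on the whole of $H$.*

*c) It is not convexifiable on any ball centered at $0$.*

*Proof* We start with some estimates. The direction is $h=(\dot x,\dot y)$. Put
$$E^2=(1+x^2)\dot x^2+|\dot r|^2+|y|^2|\dot y|^2,\qquad \tau=x\dot y_{m-1},\qquad u=\dot r-\dot x\,y,$$
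with $E\ge0$. Then $u_i=x\dot y_i-\dot y_{i+1}$ for $i<m$, and $u_m=x\dot y_m$. Consequently $E>0$ whenever $(x,y)\ne0$ and $h\ne0$. Moreover,
$$x\tau=xu_{m-1}+u_m,\qquad\text{and}\qquad |u|\le2E\ \text{ if }|y|\le1. \tag{4}$$

Since $\ddot r=2\dot x\dot y$, we have
$$\ddot f=(8+12x^2)\dot x^2+2|\dot r|^2+4\dot x\langle r,\dot y\rangle+4|y|^2|\dot y|^2+8\langle y,\dot y\rangle^2+2\delta\dot x\dot r_{m-1}+2\delta\tau\dot x. \tag{5}$$
From $|r|\le(1+|x|)|y|$ we get
$$|4\dot x\langle r,\dot y\rangle|\le4(1+x^2)\dot x^2+2|y|^2|\dot y|^2.$$
Also $|2\delta\dot x\dot r_{m-1}|\le E^2$. Hence, everywhere,
$$\ddot f\ge E^2+2\delta\tau\dot x. \tag{6}$$

Let $D=\{|x|\le1,\ |y|\le1\}$. If $|y|\ge1$, then $|\tau\dot x|\le|x\dot x|\,|\dot y|\le E^2$. If $|y|\le1\le|x|$, then (4) gives $|\tau|\le4E$, so $|\tau\dot x|\le4E^2$. Therefore
$$\ddot f\ge\tfrac12E^2\quad\text{outside }D. \tag{7}$$

On $D$, (4) gives $|x\tau|\le4E$, and clearly $|y||\tau|\le E$. Thus
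$$(|x|+|y|)\,|\tau|\le5E\quad\text{on }D. \tag{8}$$
Next,
$$\dot f-\dot x=(8x+4x^3)\dot x+2\langle r,\dot r\rangle+4|y|^2\langle y,\dot y\rangle+\delta(\dot xr_{m-1}+x\dot r_{m-1}),$$
so that $|\dot f-\dot x|\le13(|x|+|y|)E$ on $D$. Replacing $\dot x$ by $\dot f$ in the last term of (6) therefore costs at most $130\,\delta E^2$, and
$$\ddot f\ge\tfrac12E^2+2\delta\tau\dot f\quad\text{on }D. \tag{9}$$
Finally, whenever the inequality in (9) holds,
$$|\tau|\le\Theta E\ \Longrightarrow\ \ddot f+2\Theta^2\dot f^2\ge\tfrac12\big(E-2\Theta|\dot f|\big)^2\ge0. \tag{10}$$

a) We have $f\ge x+3x^2+x^4+|y|^4$, and $\nabla f(0)=(1,0)$. By (7) and (9), at any point other than the origin, $\dot f=0$ and $h\ne0$ imply $\ddot f>0$. At the origin, $\dot f=0$ means $\dot x=0$, and $f(0,y)\ge|y|^4$. So, on every line, each critical point of the restriction of $f$ is a strict local minimizer. The restriction is coercive, so it has exactly one critical point, with negative derivative before it and positive derivative after it. Hence $f$ is pseudoconvex.

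b) By (7) and (10), it suffices to find $\Theta$ such that $|\tau|\le\Theta E$ at all points of $H\cap D$, for all directions parallel to $H$. If $0\notin H$, this follows from (8). So let $H=\{ax+\langle b,y\rangle=0\}$.

If $a\ne0$, then $|x|\le C|y|$ on $H$, and $|\tau|\le C|y||\dot y|\le CE$.

If $a=0$, the relations $\dot y_{i+1}=x\dot y_i-u_i$ give $\dot y_i=x^{i-1}\dot y_1+O(E)$ on $D$. Since $\langle b,\dot y\rangle=0$, we obtain
$$\Big(\sum_{i=1}^mb_ix^{i-1}\Big)\dot y_1=O(E),\qquad \tau=x^{m-1}\dot y_1+O(E).$$
The polynomial in parentheses is nonzero and has degree at most $m-1$. Its absolute value is thus at least $c|x|^{m-1}$ on some interval $|x|\le x_0$, and there $\tau=O(E)$. For $|x|\ge x_0$ we use (8).

c) At the point $(x,0)$, with $x>0$ small, take $\dot y_i=x^{i-1-m}$ and $\dot x=-2x/\delta$. Then $r=0$, $\dot r=(0,\dots,0,1)$ and $\tau=1/x$. By (5), $\ddot f=-2+O(x^2)$, while $\dot f=O(x)$. Hence $\rho_f(x,0)\ge c/x^2$. Since $f(x,0)\sim x$, every open ball $V$ centered at $0$ satisfies $\sigma_{f,V}(t)\ge c/t^2$ for small $t>0$. We conclude by (2). $\square$

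After an affine change of variables, $-f$ is a quasiconcave utility with positive marginal utilities on a small box. It has a concave representation on every budget hyperplane and none on the box.

## 6 Quartics Which Call for a Rough Scaling.

For polynomials, some regularity of the scaling is automatic.

**Proposition 6.1** *A polynomial which is convexifiable near a noncritical point $a$ is convexified near $a$ by a $C^{1,\alpha}$ scaling, for some $\alpha>0$.*

*Proof* Assume $f(a)=0$. For a small ball $V$, the function $\sigma_{f,V}$ is integrable by (2) and semialgebraic by the Tarski–Seidenberg theorem. In particular it is finite outside a finite set. On each side of $0$, a real semialgebraic function is either zero near $0$ or equivalent to a nonzero multiple of a power of $|t|$ [3]. Integrability then gives $\sigma_{f,V}(t)\le C|t|^{\alpha-1}$ near $0$, for some $\alpha\in(0,1)$. Apply Lemma 3.2 b) on a smaller ball. $\square$

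No uniform exponent exists, even in degree four.

**Theorem 6.1** *Let $\alpha\in(0,1)$ be rational. There are an integer $n$ and a quartic $f$ on $\mathbb R^n$, with $f(0)=0$ and $\nabla f(0)\ne0$, such that:*

*a) $f$ is convexified on the unit ball by a $C^{1,\alpha}$ scaling;*

*b) every scaling $k$ which convexifies $f$ near $0$ satisfies $k'_+(t)-k'_+(0)\ge ct^\alpha$ for some $c>0$ and all small $t>0$.*

*In particular, no such $k$ is twice differentiable, or of class $C^{1,\beta}$ with $\beta>\alpha$.*

*Proof* Write $\alpha=1-2p/q$ with positive integers $p,q$. For $x\in\mathbb R^3$, put
$$g=x_1+|x|^2,\qquad b=(b_1,b_2,b_3)=(x_3-x_2^q,\ \ g-x_3,\ \ x_2^px_3).$$
Note that
$$x_3^2=x_3b_1+x_2^{q-p}b_3. \tag{11}$$

We lower the degree by the usual linearization of monomials. Introduce a variable $y_\nu$ for each $\nu\in\mathbb N^3$ with $\nu_1+\nu_2+\nu_3\le q$. For a polynomial $P(x)$ of degree at most $q$, let $L_P(y)$ be the linear form obtained on replacing each $x^\nu$ by $y_\nu$. Let $r$ be the vector whose components are all the expressions $x_iy_\nu-y_{\nu+e_i}$ with $\nu_1+\nu_2+\nu_3<q$, followed by $L_{b_1},L_{b_2},L_{b_3}$. Define
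$$v=g\,y_0-L_g,\qquad f=g+|r|^2+K|y|^4+\delta\,x_3v,$$
where $K\ge1$ and $\delta\in(0,1]$ are to be chosen. This is a quartic with $f(0)=0$ and $\nabla f(0)\ne0$.

We work in the unit ball, and put
$$E^2=|\dot x|^2+|\dot r|^2+|y|^2|\dot y|^2,\qquad\tau=x_3\dot y_0,\qquad\Delta=|b(x)|+|y|.$$
Since $r=O(|y|)$ and $\ddot r=O(|\dot x||\dot y|)$, we can fix $K$ so that
$$2|\langle r,\ddot r\rangle|\le|\dot x|^2+K|y|^2|\dot y|^2.$$
The second derivative of $g+|r|^2+K|y|^4$ is then at least $E^2$. Until $\delta$ is fixed, implied constants do not depend on it.

The first components of $\dot r$ give $\dot y_{\nu+e_i}=x_i\dot y_\nu+O(E)$. By induction, $\dot L_P=P(x)\dot y_0+O(E)$ for each fixed $P$. Taking $P=b_1,b_2,b_3$ and $P=g$, we obtain
$$\Delta\,|\dot y_0|=O(E),\qquad\dot v=O(E). \tag{12}$$
Also $v=O(|y|)$ and $\ddot v=2\dot g\dot y_0+2|\dot x|^2y_0$. It follows that
$$\ddot f\ge E^2+2\delta\tau\dot g-C\delta E^2,\qquad|\dot f-\dot g|\le C(|x_3|+|y|)E.$$
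By (11) and (12), $(|x_3|+|y|)|\tau|\le CE$. We can therefore fix $\delta$ so small that
$$\ddot f\ge\tfrac12E^2+2\delta\tau\dot f.$$

a) If $x_3=0$, then $\tau=0$ and $\rho_f=0$. Otherwise $\Delta>0$ by (11), and the computation (10), together with (12), gives
$$\rho_f\le Cx_3^2/\Delta^2.$$
Now $f=x_3+O(\Delta)$ and $x_2^q=x_3+O(\Delta)$. Fix a small $c_0>0$. Where $\Delta\ge c_0|x_3|$, the defect is bounded. Where $\Delta<c_0|x_3|$, the numbers $|f|$, $|x_3|$ and $|x_2|^q$ are comparable, and $\Delta\ge|b_3|$ gives
$$\rho_f\le C|x_2|^{-2p}\le C|f|^{\alpha-1}.$$
As $f$ is bounded on the ball, Lemma 3.2 b) applies with $\mu(t)=C|t|^{\alpha-1}$. The resulting scaling is $C^{1,\alpha}$ on the range of $f$.

b) For small $s>0$, take $y=0$, $x_2=s$, $x_3=s^q$, and $x_1$ near $0$ such that $g(x)=s^q$. At this point $f=s^q$ and $b=(0,0,s^{p+q})$. Take $\dot y_\nu=s^{-p-q}x^\nu$, and $\dot x$ parallel to $e_1$ with $\dot g=-2s^p/\delta$. Then
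$$r=0,\qquad\dot r=(0,\dots,0,1),\qquad v=\dot v=0,\qquad\tau=s^{-p}.$$
Hence $\dot f=\dot g$ and $\ddot f=2|\dot x|^2+2+2\delta\tau\dot g=-2+o(1)$, so that $\rho_f\ge cs^{-2p}$.

Thus every open ball $V$ centered at $0$ satisfies $\sigma_{f,V}(t)\ge ct^{\alpha-1}$ for small $t>0$. Lemma 3.2 a), applied to the scaling $\tilde k$ of Lemma 3.1, gives
$$\log k'_+(t)-\log k'_+(0)\ge ct^\alpha-Ct.$$
Since $k'_+(0)>0$ and $\alpha<1$, the claim follows. $\square$

## 7 Two Continuous Derivatives, and the Ratio Again.

The ratio fails to be convexifiable near every point. We now show that the failures of Sections 5 and 6 cannot be so widespread for a $C^2$ function.

**Theorem 7.1** *Let $f$ be $C^2$, quasiconvex and without critical points on an open convex set $U\subseteq\mathbb R^n$, $n\ge2$. There is an open dense subset $\Omega$ of $U$ such that, for $a\in\Omega$, the following are equivalent:*

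1. *$f$ is exponentially convexifiable near $a$;*
2. *$f$ is convexifiable near $a$;*
3. *for some open ball $V$ centered at $a$, $f$ is convexifiable on the intersection of $V$ with each two-dimensional affine plane.*

*Proof* Let $\nu=\nabla f/|\nabla f|$ and $T_z=\nu(z)^\perp$. Let $A_z$ be the positive semidefinite form induced by $\nabla^2f(z)$ on $T_z$. Its rank is lower semicontinuous, hence locally constant on an open dense set $\Omega$. Only the implication from 3 to 1 needs proof. Shrink $V$ so that the rank is constant on it. Fix $z\in V$ and $0\ne h\in\ker A_z$.

a) We first recall why the level surface contains a segment in the direction $h$; compare [9]. On $\Sigma=\{y\in V:f(y)=f(z)\}$, the map $\nu$ is $C^1$ and has constant rank. So $\Phi=\{y\in\Sigma:\nu(y)=\nu(z)\}$ is a submanifold whose tangent space at $z$ is $\ker A_z$. On the other hand,
$$\Phi=\{y\in V\cap(z+T_z):f(y)\le f(z)\}.$$
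Indeed, two supporting hyperplanes of a convex set with the same outer normal coincide. Conversely, by pseudoconvexity, a point of the right-hand side minimizes $f$ on $\{y\in V:\langle\nu(z),y-z\rangle\ge0\}$, so it lies in $\Phi$. Thus the submanifold $\Phi$ is convex, hence open in its affine hull, and $z+sh\in\Phi$ for small $|s|$.

b) Let $G=k\circ f$ be convex on the intersection of $V$ with the plane $z+\mathrm{span}(h,\nu(z))$. It is constant on an open segment $\{z+sh\}$. A subgradient at one point of this segment is orthogonal to $h$, so it is a subgradient at all the others. Hence the derivative of $G$ in the direction $\nu(z)$, which equals $k'_+(f(z))\,|\nabla f(z+sh)|$, does not depend on $s$. By Lemma 3.1, applied in the plane, the first factor is finite and positive. So $\nabla f(z+sh)$ is constant, and $\nabla^2f(z)h=0$.

c) Write any direction as $h+h'+s\nu(z)$, with $h\in\ker A_z$ and $h'\in T_z$ orthogonal to $\ker A_z$. Since the rank is constant, the positive eigenvalues of $A_z$ are bounded away from $0$ near $a$. By b),
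$$\ddot f\ge c|h'|^2-C|s||h'|-Cs^2\ge-C's^2.$$
As $\dot f=s|\nabla f(z)|$, the defect is bounded near $a$. $\square$

**Corollary 7.1** *Let $f$ be $C^2$ on an open subset of $\mathbb R^n$, $n\ge2$. If $f$ is exponentially convexifiable near no point, then it is convexifiable near no point.*

*Proof* Suppose that $f$ is convexifiable on a ball. It is quasiconvex and nonconstant there, so it has no critical point on some smaller ball. Theorem 7.1 on that ball gives a contradiction. $\square$

For $f=\pm\ln(x_2/x_1)$, the Hessian of $e^{\lambda f}$ has negative determinant everywhere, as computed in [6]. By the corollary, this computation alone excludes all scalings.

## 8 A Lipschitz Gradient Is Not Enough.

Let $B$ be the closed unit ball of $\mathbb R^n$, $n\ge2$.

**Theorem 8.1** *Each of the following situations occurs for some quasiconvex function $f$ of class $C^{1,1}$ on $B$ with $|\nabla f-e_n|\le1/2$.*

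*a) Given $\varepsilon>0$: on every hyperplane section of $B$, $f$ is convexified by a $C^1$ scaling with $1\le k'\le e^\varepsilon$, but $f$ is convexifiable on no open ball.*

*b) Given a modulus of continuity $\omega$: $f$ is convexified on $B$ by a $C^1$ scaling, but on no open ball by a twice differentiable scaling, or by a scaling whose derivative has modulus of continuity $O(\omega)$.*

### 8.1 Planting an Obstruction of Given Size.

Let $\mathcal A$ be the set of $C^\infty$ functions which, at every point of $B$, are regular and satisfy
$$|\nabla f-e_n|<1/2,\qquad\nabla^2f<\mathrm{Id},\qquad\partial_n^2f>-1. \tag{13}$$
Their Hessians are uniformly bounded on $B$. Indeed, the positive definite form $\mathrm{Id}-\nabla^2f$ is at most $2$ on $e_n$ and at most $|h|^2$ on $h\in\nabla f^\perp$. Every unit vector can be written $h+se_n$ with $h\in\nabla f^\perp$, $|s|\le3$ and $|h|\le4$.

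The next proof uses a localized rapid oscillation in one direction, the basic step of convex integration (see [12]).

**Lemma 8.1** *Let $f\in\mathcal A$, $a\in\operatorname{int}B$ and $\gamma>0$. For every small enough open ball $W$ centered at $a$, there are functions $\tilde f\in\mathcal A$, uniformly as close to $f$ as we wish, such that $\tilde f-f$ has compact support in $W$ and*
$$I(\tilde f,W)\le\gamma\le I(\tilde f,\overline W).$$

*Proof* a) Let $p=\nabla f(a)$ and $M=\nabla^2f(a)$. By regularity, the minimum
$$\lambda=\min\{\langle Mh,h\rangle:\langle p,h\rangle=0,\ h_1=1\}$$
is positive and attained at a unique $h^0$. Put $e=e_1+\beta p$. Choose $\beta$ small, avoiding at most one value, so that
$$Mh^0\ne\lambda e,\qquad M_{nn}-\lambda\beta^2p_n^2>-1.$$
Then all pairs $(p',M')=(p,M-\theta\,e\otimes e)$, $0\le\theta\le\lambda$, satisfy the inequalities (13) and the condition
$$\langle p',h\rangle=0\ \text{ and }\ M'h=0\ \Longrightarrow\ h=0. \tag{14}$$
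To see (14), note that on $p^\perp$ the form $M'$ equals $\langle Mh,h\rangle-\theta h_1^2$. It is positive definite for $\theta<\lambda$. For $\theta=\lambda$ it vanishes only on $\mathbb Rh^0$, and $M'h^0=Mh^0-\lambda e\ne0$. Conditions (13) and (14) are open, so they hold on a neighborhood $\mathcal N$ of this segment of pairs.

b) Let $\psi$ be smooth, even and periodic, with $-1\le\psi''\le\eta$ and $\psi''(0)=-1$. Let $\chi\in C_c^\infty(W)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $a$. For $0\le s\le\lambda$, put
$$f_s(z)=f(z)+s\,\ell^2\chi(z)\,\psi\big(\langle e,z-a\rangle/\ell\big).$$
As $\ell\to0$,
$$f_s=f+O(\ell^2),\qquad\nabla f_s=\nabla f+O(\ell),\qquad\nabla^2f_s=\nabla^2f+s\chi\psi''\,e\otimes e+O(\ell).$$
Take $\eta>0$ and $W$ small, and then $\ell$ small. The pairs $(\nabla f_s,\nabla^2f_s)$ then lie in $\mathcal N$ throughout $W$. Also $I(f,W)<\gamma$, because $\rho_f$ is bounded and $f(W)$ is short.

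The function $f_\lambda$ is not regular at $a$. Let $s^*>0$ be the first parameter at which regularity fails somewhere, say at $z^*\in W$, and write $F=f_{s^*}$. Thus $f_s\in\mathcal A$ for $s<s^*$.

c) We claim that $I(F,W)=+\infty$. On $\nabla F(z^*)^\perp$, the form $\nabla^2F(z^*)$ is positive semidefinite and has a null vector $h\ne0$. So $\nabla^2F(z^*)h$ is a multiple of $\nabla F(z^*)$, nonzero by (14). Rescale $h$ so that these two vectors are equal, and choose $u$ with $\langle\nabla F(z^*),u\rangle=1$.

At the point $z^*+du$, with $d>0$ small, and in the direction $h-\kappa du$, we have
$$\dot F=O(d),\qquad\ddot F=\big(D^3F(z^*)[h,h,u]-2\kappa\big)\,d+O(d^2).$$
For a large fixed $\kappa$ this gives $\rho_F(z^*+du)\ge c/d$. Since $F(z^*+du)-F(z^*)\sim d$, the claim follows.

d) For each $t$, the function $s\mapsto\sigma_{f_s,W}(t)$ is lower semicontinuous on $[0,s^*]$. Indeed, the defect is lower semicontinuous, and a solution in $W$ of $f_s(z)=t$ persists under small changes of $s$, because the gradient does not vanish. By Fatou's lemma, $I(f_s,W)$ is lower semicontinuous in $s$. So there is a largest $s_1\in[0,s^*]$ with $I(f_{s_1},W)\le\gamma$, and $s_1<s^*$ by c).

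For $s<s^*$, the defect is continuous in $(s,z)$. By compactness, $\sigma_{f_s,\overline W}(t)$ is upper semicontinuous in $s$. For $s$ near $s_1$, these functions of $t$ are uniformly bounded and vanish outside a fixed bounded interval. Hence
$$I(f_{s_1},\overline W)\ge\limsup_{s\downarrow s_1}I(f_s,\overline W)\ge\gamma.$$
We take $\tilde f=f_{s_1}$. $\square$

### 8.2 Proof of Theorem 8.1.

Say that $f$ is **$\gamma$-tame** on a ball $V$ if $k\circ f$ is convex on $V$ for some convex $k:\mathbb R\to\mathbb R$ with slopes in $[1,e^\gamma]$. We use three facts.

- By the Arzelà–Ascoli theorem, applied to scalings normalized by $k(0)=0$, the $\gamma$-tame functions on $V$ form a closed set for uniform convergence.
- By Lemma 3.2 a), a function $f\in\mathcal A$ with $I(f,V)>\gamma$ is not $\gamma$-tame on $V$.
- By Lemma 3.1, a $C^{1,1}$ function which is convexifiable near a noncritical point is $\gamma$-tame near that point, for some $\gamma$.

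Let $(V_j)_{j\ge1}$ list the open balls in $B$ with rational center and radius, each infinitely often. Both constructions start from the convex function $f_0(z)=z_n+|z|^2/8$, which belongs to $\mathcal A$. They produce a uniformly convergent sequence $(f_j)$ in $\mathcal A$. The limit $f$ is quasiconvex. Since the Hessians are uniformly bounded, $f$ is $C^{1,1}$ and $|\nabla f-e_n|\le1/2$.

a) Put $\gamma_j=\varepsilon2^{-j}/n$ and choose an integer $N_j>j/\gamma_j$. Take $N_j$ points of $V_j$ at which $f_{j-1}$ has distinct values, and of which no $n+1$ lie on a hyperplane. Apply Lemma 8.1 with $\gamma_j$ in disjoint small balls $W$ around these points. We call them the spots of stage $j$, and we call the result $f_j$.

If the spots are small enough, their closures lie in $V_j$ and no hyperplane meets more than $n$ of them. The intervals $f_j(\overline W)$ are also disjoint, because $|\nabla f_j|\le3/2$ and $f_j=f_{j-1}$ on the boundary of each spot. Hence
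$$I(f_j,V_j)\ge N_j\gamma_j>j,$$
and $f_j$ is not $j$-tame on $V_j$. We choose all later perturbations so small that the sequence converges and its limit keeps this property. Then $f$ is not $\gamma$-tame on any ball, for any $\gamma$. So it is convexifiable on no open ball.

Now let $H$ be a hyperplane, and put
$$\mu_H=\sum_{j\ge1}\ \sum_W\sigma_{f_j,W},$$
where the inner sum runs over the spots of stage $j$ which meet $H$. Then $\int\mu_H\le n\sum_j\gamma_j=\varepsilon$.

Fix $j$ and $z\in H\cap B$. Near $z$ we have $f_j=f_i$, where $i\le j$ is the last stage with a spot containing $z$, or $i=0$ if there is none. Therefore $\rho_{f_j}(z)\le\mu_H(f_j(z))$. By Lemma 3.2 b), a scaling with
$$k'(t)=\exp\int_{-\infty}^t\mu_H$$
makes every $f_j$ convex on $H\cap B$. It does the same for the limit $f$.

b) We may assume that $\omega$ is nondecreasing and $\omega(s)\ge s$. At stage $j$, take an open ball $V'_j\subseteq V_j$ whose diameter $d_j$ satisfies $\omega(2d_j)\le4^{-j}$. Plant a single spot $W_j$, with closure in $V'_j$ and with $\gamma=2^{-j}$. As in a), we arrange that the limit $f$ is not $2^{-j-1}$-tame on $V'_j$. The function $\sum_j\sigma_{f_j,W_j}$ is integrable, so the last argument of a) gives a $C^1$ scaling which convexifies $f$ on all of $B$.

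Suppose that a scaling $k$, whose derivative has modulus $O(\omega)$, convexifies $f$ on an open ball. By Lemma 3.1, on a smaller ball the same is done by a convex scaling $\tilde k$ for which $\log\tilde k'$ has modulus $O(\omega)$. This smaller ball contains $V'_j$ for infinitely many $j$. The interval $f(V'_j)$ has length at most $2d_j$. Extending $\tilde k$ affinely outside this interval and normalizing, we see that $f$ is $C4^{-j}$-tame on $V'_j$. For large $j$ this is a contradiction.

Finally, suppose that a twice differentiable $k$ convexifies $f$ on an open ball $V$. Being a pointwise limit of continuous functions, $k''$ is bounded on some open subinterval of $f(V)$, by Baire's theorem. There $k'$ is Lipschitz, and the preceding case applies on a smaller ball. $\square$

## 9 Conclusion

For the ratio of two positive numbers, the failure of convexifiability can be read on a plane and with smooth scalings alone. The same is true, on an open dense set, for every $C^2$ quasiconvex function without critical points. For $C^{1,1}$ functions each of these two tests can give the wrong answer at every point. Pseudoconvex polynomials of degree at most three on open convex sets are always locally convexifiable by exponentials. In degree four, the obstruction can escape every hyperplane, in any dimension from three on. Moreover, every rational number in $(0,1)$ is the best Hölder exponent for the derivative of a scaling convexifying some quartic. We have not tried to minimize the number of variables in this last result.
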